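\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{A Fej\'er inequality without convexity: local convergence of inexact proximal and subgradient algorithms for subanalytic functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract}
Sousa Junior, Meireles, Lima and Silva proved local convergence of a proximal algorithm for weakly convex functions whose Moreau envelope is locally convex. Their proof rests on a Fej\'er inequality. We show that for subanalytic functions such an inequality holds at every local minimizer, once the squared distance is deformed. In particular, let $\bar x$ be a local minimizer of a locally Lipschitz subanalytic function $f$, and let $0<\eps<1$. We construct a function $V$ with Lipschitz gradient, within a factor $1\pm\eps$ of $\frac12\|x-\bar x\|^2$, such that $\langle\nabla V(x),v\rangle\ge(1-\eps)(f(x)-f(\bar x))$ for all $x$ near $\bar x$ and all Clarke subgradients $v$ at $x$. Two convergence theorems of convex optimization then hold near every local minimizer, isolated or not. For weakly convex subanalytic functions, the proximal algorithm converges under summable errors of small sum. For locally Lipschitz subanalytic functions, the stochastic subgradient method with small Robbins--Monro steps converges with high probability. With constant steps it has the local complexity $\mathcal O(\epsilon^{-2})$ in function values. The neighborhoods and constants depend on the function and on the minimizer.

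\section{Introduction}

For a convex function with a minimizer, the proximal point algorithm of Martinet \cite{Mar} and Rockafellar \cite{Roc} converges even if its steps carry summable errors. The reason is a Fej\'er inequality: exact steps do not increase the distance to any minimizer. Pennanen \cite{Pen} and Iusem, Pennanen and Svaiter \cite{IPS} localized this argument. Sousa Junior, Meireles, Lima and Silva \cite{SMLS} adapted it to weakly convex functions whose Moreau envelope is convex near a stationary point, a hypothesis that amounts to variational convexity \cite{KMP}. This hypothesis forces the nearby minimizers to form a convex set. It therefore fails in very simple problems; see Example \ref{ex1}.

The usual substitute for convexity is the \L ojasiewicz inequality. It gives convergence of the exact proximal algorithm \cite{AB}. Its inexact versions ask that the errors be tied to the steps, or decay faster than summability requires \cite{ABS,KMPT}. The subgradient method shows a similar gap. In the convex case its iterates converge under the Robbins--Monro conditions $\sum\alpha_k=\infty$, $\sum\alpha_k^2<\infty$. For tame functions, these conditions make the cluster points of bounded sequences stationary \cite{DDKL}. Convergence of bounded deterministic sequences has been proved for steps of order $1/k$ \cite{LS,CS}. For smooth stochastic problems see \cite{Tad,DK}; with persistent noise and $\alpha_k=k^{-\gamma}$, the conditions of \cite{DK} require $\gamma>2/3$. The Kurdyka--\L ojasiewicz inequality alone does not make subgradient sequences converge \cite{RZ}.

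Our objective is to recover the Fej\'er inequality itself. For convex $f$ it comes from the estimate $\langle x-\bar x,v\rangle\ge f(x)-f(\bar x)$, $v\in\partial f(x)$, in which $x-\bar x$ is the gradient of $\frac12\|x-\bar x\|^2$. Our main result, Theorem \ref{main}, implies the following. At every local minimizer $\bar x$ of a locally Lipschitz subanalytic function, and for every $\eps\in(0,1)$, there is a function $V$ with Lipschitz gradient such that
\begin{equation}\label{intro}
\|\nabla V(x)-(x-\bar x)\|\le\eps\|x-\bar x\|,\qquad
\langle\nabla V(x),v\rangle\ge(1-\eps)\,(f(x)-f(\bar x))
\end{equation}
for all $x$ near $\bar x$ and $v\in\partial f(x)$. The theorem also covers extended-valued functions, and several functions at once.

For weakly convex subanalytic functions, we deduce local convergence of the proximal algorithm with summable errors, with no hypothesis on the envelope and no descent condition (Theorem \ref{prox}). For locally Lipschitz subanalytic functions on closed subanalytic sets, we deduce that the projected stochastic subgradient method with square-summable steps almost surely converges whenever it clusters at a local minimizer. We also obtain the convex rate $N^{-1/2}$ locally, whatever the \L ojasiewicz exponent (Theorem \ref{sgd}). The \L ojasiewicz-type results quoted above apply at all stationary points, while ours concern local minimizers.

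The closest geometric results known to us are the inequality $|f(x)-f(\bar x)|\le C\|x-\bar x\|\|\nabla f(x)\|$ of Bochnak and \L ojasiewicz \cite{BL}, the Lipschitz stratifications of Mostowski \cite{Mos} and Parusi\'nski \cite{Par}, and Valette's Lipschitz conic structure \cite{Val}. They provide pointwise estimates, vector fields and retractions. To obtain a Lyapunov function we need a Lipschitz field that is also a \emph{gradient}, and along which the derivative of $f$ has the right sign. From \cite{Mos,Par} we take the induction over strata and the use of a preparation theorem. Projections onto strata in thin tubes have been used in the analysis of subgradient methods in \cite{DDJ,LS,CS}.

Section \ref{s2} collects notation and standard facts. Section \ref{s3} proves the existence of $V$. Section \ref{s4} contains the algorithms, their analysis and two examples. Section \ref{s5} concludes.

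\section{Preliminaries}\label{s2}

\subsection{Basic notation in variational analysis}

We write $B(x,\delta)$ and $B[x,\delta]$ for open and closed Euclidean balls, and $\log^+t=\max\{\log t,0\}$. Let $f:\R^n\to\R\cup\{+\infty\}$ be proper and lower semicontinuous (lsc). A vector $v$ is a \emph{Fr\'echet subgradient} at $x\in\operatorname{dom}f$ if $f(y)\ge f(x)+\langle v,y-x\rangle+o(\|y-x\|)$. The \emph{limiting subdifferential} $\partial f(x)$ consists of the limits of Fr\'echet subgradients at points $x_k\to x$ with $f(x_k)\to f(x)$. For locally Lipschitz $f$, the set $\operatorname{conv}\partial f(x)$ is the Clarke subdifferential. The \emph{Moreau envelope} is
\[
e_\lambda f(x)=\inf_y\Big\{f(y)+\frac1{2\lambda}\|y-x\|^2\Big\},
\]
and $P_\lambda f(x)$ is the set where the infimum is attained.

\subsection{Weak convexity}

The function $f$ is \emph{$\rho$-weakly convex} if $f+\frac\rho2\|\cdot\|^2$ is convex. Then
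\begin{equation}\label{wc}
f(y)\ge f(x)+\langle v,y-x\rangle-\tfrac\rho2\|y-x\|^2\qquad\text{for all }y\text{ and all }v\in\partial f(x).
\end{equation}

\begin{proposition}[see \cite{HLO}]\label{moreau}
Let $f$ be proper, lsc and $\rho$-weakly convex, and let $0<\lambda<1/\rho$. Then $P_\lambda f=(I+\lambda\partial f)^{-1}$ is single-valued and Lipschitz on $\R^n$ with constant $1/(1-\lambda\rho)$. The envelope is $C^1$, with $\nabla e_\lambda f=\lambda^{-1}(I-P_\lambda f)$.
\end{proposition}

\subsection{Subanalytic functions}

We call $f$ \emph{subanalytic} if $\{(x,f(x)):x\in\operatorname{dom}f\}$ is a subanalytic subset of $\R^{n+1}$. Semialgebraic and real analytic functions are examples. The word \emph{definable} will mean globally subanalytic. Bounded subanalytic sets are definable. We use freely the standard properties of this o-minimal class \cite{DM}: $C^k$ cell decomposition, definable choice, the inequality $\dim(\overline S\setminus S)<\dim S$, and Puiseux expansions in one variable.

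A \emph{$j$-sheet} is a set which, after a permutation of coordinates, is the graph of a definable $C^1$ map $\varphi:U\to\R^{n-j}$ with $U\subset\R^j$ open and $D\varphi$ bounded. A definable set of dimension $j$ is the union of finitely many $j$-sheets and a set of smaller dimension. To see this, split its smooth part according to the coordinate $j$-plane onto which the tangent space projects with the largest Jacobian, and apply cell decomposition to each part.

\section{The existence result}\label{s3}

Our main tool is the preparation theorem of Parusi\'nski \cite{Par} and Lion and Rolin \cite{LR}; see also \cite{CM} for this formulation.

\begin{theorem}[Preparation theorem]\label{prep}
Consider finitely many definable functions on a definable subset of $\R^l\times\R$, with variables $(p,y)$. The set has a finite partition into definable cells of two kinds: graphs $\{y=\theta(p)\}$ and bands $\{\theta_-(p)<y<\theta_+(p)\}$ over definable bases, the walls $\theta_\pm$ being possibly infinite. For each band there is a definable function $\theta$ on its base such that $z=|y-\theta(p)|$ is positive on the band, and each given function has there the form
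\[
c_0(p)z^{q_0}\,\Psi\big(c_1(p)z^{q_1},\dots,c_r(p)z^{q_r}\big).
\]
Here the $c_i$ are definable, the $q_i$ are rational, and the argument of $\Psi$ is bounded. The function $\Psi$ is analytic and nonvanishing near the closure of the range of that argument.
\end{theorem}

We shall derive from it the main result of the paper.

\begin{theorem}\label{main}
Let $f_1,\dots,f_m:\R^n\to\R\cup\{+\infty\}$ be lsc, subanalytic and finite at $\bar x$. Let $L>0$ and $0<\eps<1$. There are $K\ge1$, $\delta>0$ and a $C^1$ function $V:\R^n\to\R$ with the following properties.
\begin{description}
\item[\rm(i)] The gradient $\nabla V$ is $K$-Lipschitz, $V(\bar x)=0$, and $\|\nabla V(x)-(x-\bar x)\|\le\eps\|x-\bar x\|$ for all $x$. In particular,
\[
\tfrac{1-\eps}2\|x-\bar x\|^2\le V(x)\le\tfrac{1+\eps}2\|x-\bar x\|^2 .
\]
\item[\rm(ii)] If $x\in B(\bar x,\delta)$, $|f_i(x)-f_i(\bar x)|\le L\|x-\bar x\|$ and $v\in\operatorname{conv}\partial f_i(x)$, then
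\[
\langle\nabla V(x),v\rangle=\omega\,\big(f_i(x)-f_i(\bar x)\big)\qquad\text{for some }\omega\in[1-\eps,K].
\]
\end{description}
\end{theorem}

We start from $\frac12\|x-\bar x\|^2$ and correct it near one sheet at a time, in order of increasing dimension. Each correction must anticipate the later ones. The next definition describes the information that is carried along.

\begin{definition}
A \emph{test family} $\F$ on $\R^l$ is a finite partition of $\R^l$ into definable $C^1$ submanifolds, called \emph{pieces}, together with finitely many positive definable $C^1$ functions on each piece, called \emph{test functions}. Write $\zeta[h]=Dh(x)\zeta/h(x)$ for the logarithmic derivative of $h$ at $x$ along $\zeta$. For $0<\eps\le K$, a vector $\zeta$ is \emph{$(\eps,K)$-admissible} for $\F$ at $x$ if it is tangent to the piece through $x$ and every test function $h$ of that piece satisfies
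\begin{equation}\label{adm}
\zeta[h]\ge-\eps\,(1+\log^+h(x)),\qquad|\zeta[h]|\le K.
\end{equation}
\end{definition}

The $(\eps,K)$-admissible vectors at $x$ form a convex set that contains $0$ and grows with $\eps$ and $K$. A \emph{refinement} of $\F$ subdivides the pieces and keeps the restrictions of the test functions, possibly adding others. A vector admissible for a refinement is admissible for $\F$.

We say that $\F$ \emph{contains} a definable function $g$ if the domain of $g$ is a union of pieces and, on each of them, $g$ is $C^1$ and either $g\equiv0$ or both $|g|$ and $1/|g|$ are test functions. By cell decomposition, finitely many test families have a common refinement containing any given finite list of definable functions. If $\F$ contains $g$, then \eqref{adm} gives
\begin{equation}\label{unit}
|Dg(x)\zeta|\le K|g(x)|,\qquad|Dg(x)\zeta|\le\eps\,|g(x)|\,\big(1+\big|\log|g(x)|\big|\big),
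\end{equation}
with $0\log0=0$. In particular, $Dg(x)\zeta=O(\eps)$ wherever $g$ is bounded.

The first lemma is a standard estimate; compare \cite{Par,KP}.

\begin{lemma}\label{reg}
Let $g$ be definable on an open set $U\subset\R^j$. There are $C>0$ and a nonempty closed definable set $Z\subset\R^j$ with $\dim Z<j$ such that, on $U\setminus Z$, the function $g$ is $C^1$ and $\|\nabla g\|\le C|g|/\dist(\cdot,Z)$.
\end{lemma}

\begin{proof}
Apply Theorem \ref{prep} with $y$ the $i$-th coordinate. On each band, differentiation gives $|\partial_ig|\le C|g|/z$, and $z$ is at least the distance to the graph of $\theta$. Let $Z$ contain the closures of all these graphs and of all graph cells, for $i=1,\dots,j$, and the points near which $g$ is not $C^1$.
\end{proof}

The second lemma lifts admissible vectors through a definable map. It also gives the rate of one chosen variable by a formula that is Lipschitz in the logarithm of that variable.

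\begin{lemma}\label{lift}
Let $\F$ be a test family on $\R^n$ and let $(\pi,u):\R^n\to\R^l\times\R$ be definable. There are $C\ge1$, a test family $\F'$ on $\R^l$, and positive functions $b_1,\dots,b_N$ on $\R^l$ contained in $\F'$, with the following property. Suppose that $(\pi,u)$ is $C^1$ near $x$, that $u(x)>0$, and that $\zeta'$ is $(\eps,K)$-admissible for $\F'$ at $p=\pi(x)$. For $s>0$ put
\begin{equation}\label{A}
A(s)=\max\Big\{-K,\ \max_i\Big(\zeta'[b_i]-\eps\log^+\frac{s}{b_i(p)}\Big)\Big\}.
\end{equation}
Then some vector $\zeta$, which is $(C\eps,CK)$-admissible for $\F$ at $x$, satisfies
\[
D\pi(x)\zeta=\zeta',\qquad|\zeta[u]-A(u(x))|\le4\eps .
\]
\end{lemma}

\begin{proof}
Put $\Xi(t)=tA(|t|)$ and $\Xi(0)=0$. We first prove a statement in one variable.

\emph{Claim.} For each test family $\mathcal H$ on $\R^l\times\R$ there are $C$, $\F'$ and $b_i$ such that the following holds. If $\zeta'$ is $(\eps,K)$-admissible for $\F'$ at $p$ and $y\in\R$, then some $(\zeta',\eta)$ is $(C\eps,CK)$-admissible for $\mathcal H$ at $(p,y)$, with $|\eta-\Xi(y)|\le4\eps|y|$.

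Apply Theorem \ref{prep} to the test functions on each piece of $\mathcal H$. On a graph cell, regard them as functions of $p$. Subdivide the bases so that each coefficient $c$ and each $\theta$ vanishes identically or nowhere. Let the $b_i$ be the constant $1$, the nonzero functions $|\theta|$, and the functions $|c|^{-1/q}$ for all the monomials $cz^q$ with $c\ne0$ and $q\ne0$. Extend them by $1$ outside their bases. Let $\F'$ contain the $b_i$, the quotients $b_i/b_j$, and all the functions of $p$ that occur in the preparation, including the finite walls.

Write $w_i=\zeta'[b_i]$ and evaluate the $b_i$ at $p$. Clearly $|A|\le K$ and $|A(s)-A(s')|\le\eps|\log(s/s')|$. Applying \eqref{adm} to $b_j/b_i$, we get
\[
w_i-w_j\le\eps\big(1+\log^+(b_j/s)+\log^+(s/b_i)\big).
\]
Since also $w_j\ge-K$, it follows that for all $s>0$ and all $j$,
\begin{equation}\label{sand}
-\eps\log^+(s/b_j)\le A(s)-w_j\le\eps\big(1+\log^+(b_j/s)\big).
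\end{equation}

Take the cell through $(p,y)$ and its function $\theta$. Put $z=|y-\theta|$ and
\[
\eta_0=D\theta(p)\zeta'+\Xi(y-\theta).
\]
By \eqref{sand}, $|D\theta(p)\zeta'-\Xi(\theta)|\le\eps|\theta|$. The function $\Xi$ is almost additive, as in \cite{KaP}. Indeed, if $\sigma=|y|+z$ and $0<|t|\le\sigma$, then
\[
|\Xi(t)-tA(\sigma)|\le\eps|t|\log(\sigma/|t|)\le\eps\sigma .
\]
Using this for $t=\theta$, $y-\theta$ and $y$ gives $|\eta_0-\Xi(y)|\le4\eps(|y|+z)$. Hence there is $\eta$ with
\[
|\eta-\eta_0|\le4\eps z,\qquad|\eta-\Xi(y)|\le4\eps|y|.
\]

On a graph cell we have $z=0$, so $\eta=D\theta(p)\zeta'$. Then $\xi=(\zeta',\eta)$ is tangent to the piece of $\mathcal H$ through $(p,y)$, and it inherits \eqref{adm} from $\F'$.

On a band, tangency holds for every $\eta$, and $|\xi[z]-A(z)|\le4\eps$. Consider a nonzero monomial $\mu=|c|z^q$ of the preparation. If $q=0$, it is contained in $\F'$. Otherwise $\mu=(z/b_j)^q$ for some $j$, and $\xi[\mu]=q(A(z)-w_j)+O(\eps)$. By \eqref{sand}, in either case both $\mu$ and $1/\mu$ satisfy \eqref{adm} with constants $(C\eps,CK)$. By \eqref{unit}, the bounded arguments of $\Psi$ have derivatives $O(\eps)$ along $\xi$. So the factor $\Psi$, whose absolute value lies between two positive constants, has logarithmic derivative $O(\eps)$. Thus each test function satisfies \eqref{adm} with constants $(C\eps,CK)$, after enlarging $C$. This proves the claim.

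Now refine $\F$ so that $(\pi,u)$ is $C^1$ on each piece. Transport it to the graph $\{(\pi(x),u(x),x):x\in\R^n\}$, and complete it to a test family on $\R^{l+1+n}$. Apply the claim $n+1$ times, removing the last coordinate each time. The last application yields $\F'$ and the $b_i$. Lifting $\zeta'$ one coordinate at a time, we obtain an admissible vector $(\zeta',\eta,\zeta)$ at $(\pi(x),u(x),x)$. It is tangent to the graph, so $\zeta'=D\pi(x)\zeta$ and $\eta=Du(x)\zeta$.
\end{proof}

We now turn these pointwise choices into a gradient. It is essential below that $K$ does not depend on $\eps$.

\begin{proposition}\label{ind}
Let $X\subset\R^n$ be definable, with $0\in X$ and $\dim X<n$, and let $\F$ be a test family on $\R^n$. There is $K\ge1$ such that, for every $\eps\in(0,1]$, some $C^1$ function $V$ on a ball about $0$ satisfies:
\begin{description}
\item[\rm(a)] $\nabla V$ is $K$-Lipschitz and $\|\nabla V(x)-x\|\le\eps\|x\|$;
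\item[\rm(b)] each $\nabla V(x)$ lies within $\eps\dist(x,X)$ of a vector that is $(\eps,K)$-admissible for $\F$ at $x$.
\end{description}
\end{proposition}

\begin{proof}
Suppose first that $X$ is finite, so that $\dist(x,X)=\|x\|$ near $0$. Refine $\F$ to contain the components of $x/\|x\|$, and apply Lemma \ref{lift} with $\pi(x)=\|x\|$ and $u\equiv1$. Near $0^+$, each test function of $\F'$ satisfies $h(r)\sim cr^q$ and $rh'(r)/h(r)\to q$. If $q<0$, then $\log^+h(r)\to\infty$. So there is $K_0$ such that, for each $\eps$, the vector $\zeta'=r$ is $(\eps,K_0)$-admissible at all small $r>0$. Its lift $\zeta$ at $x$ satisfies $\langle x,\zeta\rangle=\|x\|^2$. The derivative of $x/\|x\|$ along $\zeta$ is therefore $(\zeta-x)/\|x\|$, and it is $O(\eps)$ by \eqref{unit}. Since $\eps$ is arbitrary, $V=\frac12\|\cdot\|^2$ works.

Now let $j=\dim X\ge1$. We argue by induction on $j$ and, for fixed $j$, on the least number of $j$-sheets needed to decompose $X$. The induction hypothesis is assumed for all test families. Write $X=X_1\cup M$, where $M$ is one of these sheets, the graph of $\varphi:U\to\R^{n-j}$. The set $X_1$ contains $0$ and consists of the other sheets and a set of smaller dimension.

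\medskip\noindent\emph{Step 1: the fixed data.}
Let $u=\dist(\cdot,M)$ and let $\pi(x)$ be a definable choice of a nearest point in $\overline M$. Put $\nu=(x-\pi(x))/u(x)$ where $u>0$. Refine $\F$ to contain the components of $\nu$, and the entries of $D\pi$ on the open set where $\pi$ is $C^1$. Lemma \ref{lift} gives $\F'$ and $b_1,\dots,b_N$. We may assume that $\F'$ refines $\F$.

Use $U$ as a chart for $M$, and write $\nabla_M$ for the gradient along $M$. Put $g_i=\nabla_Mb_i/b_i$ where this is defined. Apply Lemma \ref{reg} to the first and second derivatives of $\varphi$, to the test functions of $\F'$ restricted to $M$, and to the components of the $g_i$, each on the interior of its domain in $U$. Let $Z$ be the union of the resulting sets, of $\partial U$, and of the boundaries of the traces in $U$ of the pieces of $\F'$. Let $M^\circ$ be the part of $M$ over $U\setminus Z$, and set
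\[
Y=\overline M\setminus M^\circ,\qquad d=\dist(\cdot,X_1\cup Y).
\]
Then $\dim Y<j$ and $d(x)\le\|x\|$.

Let $p=(t,\varphi(t))\in M^\circ$ and $s=\dist(t,Z)$. The map $\varphi$ is Lipschitz on $B(t,s)$ with a fixed constant. Following its graph towards a nearest point of $Z$, we reach a point of $Y$. Hence $d(p)\le Cs$. Near $p$, the sheet $M$ lies in a single piece of $\F'$. If $d(p)>0$, the test functions $h$ of that piece and the maps $g_i$ satisfy, at $p$,
\begin{equation}\label{onM}
\|\nabla_Mh\|\le Ch/d,\qquad\|g_i\|\le C/d,\qquad\|Dg_i\|\le C/d^2 .
\end{equation}
Moreover, $\|D^k\varphi\|\le Cs^{1-k}$ on $B(t,s/2)$ for $k=1,2,3$, and the rest of $\overline M$ is at distance at least $s/2$ from $p$. Rescale by $s$ and apply the tubular neighborhood theorem. We find $c\in(0,\frac12)$ such that, on $\{u<cd\}$, the map $\pi$ is $C^2$, takes values in $M^\circ$, and satisfies
\begin{equation}\label{tube}
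\|D\pi\|\le C,\qquad\|D^2\pi\|\le C/d,\qquad d/2\le d\circ\pi\le2d .
\end{equation}
On this set $\nabla(u^2/2)=x-\pi(x)$. Thus $D\pi(x)$ is symmetric, and it vanishes on the normal space of $M$ at $\pi(x)$. Also $\|D^2u\|\le C/u$ where $0<u<cd$.

Let $\F''$ be a refinement of $\F'$ containing the components of the $g_i|_{M^\circ}$. In particular, $M^\circ$ is a union of its pieces. The induction hypothesis for $X_1\cup Y$ and $\F''$ provides a constant $K$. From now on, $C$ and the constants in $O(\cdot)$ depend only on the data fixed so far.

Take a small $\gamma>0$, put $\eps=\gamma^3$, and let $V$ be given by the induction hypothesis for this $\eps$. We shall modify $V$ inside the open set $T=\{u<2\gamma d\}$, working in a sufficiently small ball about $0$.

\medskip\noindent\emph{Step 2: the gradient along $M$.}
Let $p\in M^\circ$ with $d(p)>0$. By (b), there is a vector $\zeta_p$, which is $(\eps,K)$-admissible for $\F''$ at $p$, with $\|\nabla V(p)-\zeta_p\|\le\eps d(p)$. It is tangent to $M$. So the orthogonal projection $\zeta'=\nabla_MV(p)$ of $\nabla V(p)$ onto $T_pM$ satisfies
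\begin{equation}\label{tang}
\|\zeta'-\zeta_p\|\le\eps d(p),\qquad\|\zeta'-\nabla V(p)\|\le\eps d(p).
\end{equation}
By \eqref{onM}, $\zeta'$ is $(C_1\eps,C_1)$-admissible for $\F'$ at $p$, for a fixed constant $C_1$.

Put $w_i(p)=\zeta'[b_i]=\langle\nabla V(p),g_i(p)\rangle$. We claim that the local Lipschitz constant of $w_i$ on $M$ is $O(1/d)$. The variation of $\nabla V$ contributes at most $K\|g_i\|=O(1/d)$. For the other term, let $e\in T_pM$ be a unit vector. By \eqref{onM} and the symmetry of the Hessian of $\log b_i$ on $M$,
\[
\langle\nabla V(p),Dg_i\,e\rangle=\langle\zeta_p,Dg_i\,e\rangle+O(1/d)=\langle e,Dg_i\,\zeta_p\rangle+O(1/d).
\]
Finally, $\|Dg_i\,\zeta_p\|\le K\|g_i\|=O(1/d)$ by \eqref{unit}. The claim follows.

\medskip\noindent\emph{Step 3: a new function on the tube.}
For $0<u(x)<cd(x)$ and $p=\pi(x)$, define
\[
a(x)=\max\Big\{-C_1,\ \max_i\Big(w_i(p)-C_1\eps\log^+\frac{u(x)}{b_i(p)}\Big)\Big\}.
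\]
This is the number $A(u(x))$ of \eqref{A} for the vector $\zeta'$. It satisfies $|a|\le C_1$. By Step 2, \eqref{onM} and \eqref{tube}, its local Lipschitz constant is $O(1/d+\eps/u)$. So for $x\in T\setminus M$, the oscillation of $a$ on $B(x,u(x)/2)$ is $O(\gamma)$.

Let $\tilde a(x)$ be the average of $a$ over this ball against a fixed smooth kernel, scaled to the ball. Subtracting a constant from $a$ and differentiating the kernel, we obtain
\begin{equation}\label{moll}
|\tilde a-a|+u\|\nabla\tilde a\|+u^2\|D^2\tilde a\|=O(\gamma)\qquad\text{on }T\setminus M.
\end{equation}
Define on $T$
\[
W=V\circ\pi+\tfrac12u^2\tilde a,
\]
the last term being $0$ on $M$. Then $W$ is $C^1$. At $p\in T\cap M$ we have $\nabla W(p)=\zeta'$, which is $(C_1\eps,C_1)$-admissible for $\F$. For $x\in T\setminus M$ and $p=\pi(x)$,
\begin{equation}\label{gradW}
\nabla W(x)=D\pi(x)\zeta'+a(x)(x-p)+O(\gamma u).
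\end{equation}

Lemma \ref{lift} lifts $\zeta'$ to a vector $\zeta$ that is $(C\eps,C)$-admissible for $\F$ at $x$, with $D\pi(x)\zeta=\zeta'$ and $\zeta[u]=a(x)+O(\eps)$. By \eqref{unit}, $D\nu(x)\zeta=O(\eps)$. Differentiating the identity $x=\pi+u\nu$ along $\zeta$ gives
\begin{equation}\label{zeta}
\zeta=\zeta'+a(x)(x-p)+O(\eps u).
\end{equation}
Applying $D\pi(x)$ to \eqref{zeta}, we get $\zeta'=D\pi(x)\zeta'+O(\eps u)$. Comparison with \eqref{gradW} yields the key estimate
\begin{equation}\label{key}
\nabla W(x)=\zeta+O(\gamma u).
\end{equation}

Next we bound the Lipschitz constant of $\nabla W$. We use an elementary fact:
\begin{quote}
$(*)$ If a map on an open convex set is locally $C$-Lipschitz off a closed set $S$, and its norm is at most $C\dist(\cdot,S)$, then it is $C$-Lipschitz.
\end{quote}
To check it, distinguish whether the segment between two points meets $S$. By \eqref{moll} and $(*)$, the gradient of $u^2\tilde a$ is locally $C$-Lipschitz on $T$. The gradient of $V\circ\pi$ is $D\pi(x)\nabla V(\pi(x))$. Its local Lipschitz constant is at most
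\[
CK+\|D^2\pi(x)[\nabla V(p),\cdot\,]\|.
\]
Off $M$ we have $\nabla V(p)=\zeta+O(d)$, by \eqref{tang} and \eqref{zeta}. The term $O(d)$ contributes $O(1)$ by \eqref{tube}. Also $D^2\pi(x)[\zeta,\cdot\,]=O(1)$ by \eqref{unit}, because $\F$ contains the entries of $D\pi$. The bound extends to $M$ by continuity. Hence $\nabla W$ is locally $C$-Lipschitz on $T$.

At $p\in T\cap M$ the functions $W$ and $V$ agree, and their gradients differ by at most $\eps d(p)$. By \eqref{tang}, \eqref{zeta}, \eqref{key} and Taylor's formula for $V$ at $p=\pi(x)$,
\begin{equation}\label{diff}
\|\nabla W-\nabla V\|=O(u+\eps d),\qquad|W-V|=O\big(u(u+\eps d)\big)\qquad\text{on }T.
\end{equation}

\medskip\noindent\emph{Step 4: gluing.}
Let $\tilde d$ be a regularized distance \cite[Chapter VI]{Ste}. It is smooth on $\{d>0\}$, with $d/C\le\tilde d\le d$ and $\|D^k\tilde d\|\le Cd^{1-k}$ for $k=1,2$. Fix a smooth $\chi_0:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\Lambda=\log(1/\gamma)$ and
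\[
\chi=\chi_0\Big(\frac{\log(\tilde d/u)}{\Lambda}\Big),\qquad G=\chi\,(W-V)\qquad\text{on }T,
\]
with $\chi=1$ on $M$. Extend $G$ by $0$, and let $\widetilde V=V+G$.

We have $\chi=1$ where $u\le\gamma^2\tilde d$, and $\chi=0$ where $u\ge\gamma\tilde d$. In the intermediate region, $\eps d=O(\gamma u)$, so that
\begin{equation}\label{trans}
|W-V|=O(u^2),\quad\|\nabla W-\nabla V\|=O(u),\quad\|\nabla\chi\|=O\Big(\frac1{\Lambda u}\Big),\quad\|D^2\chi\|=O(u^{-2}).
\end{equation}
Thus $\nabla G$ is locally $C$-Lipschitz on $\{d>0\}$. By \eqref{diff} and \eqref{trans}, $G=O(d^2)$ and $\nabla G=O(\gamma d)$. So $G$ is $C^1$, with zero gradient on $\{d=0\}$, and $\nabla G$ is $C$-Lipschitz by $(*)$. Therefore $\nabla\widetilde V$ is $C$-Lipschitz and $\nabla\widetilde V(x)=x+O(\gamma\|x\|)$.

It remains to compare $\nabla\widetilde V(x)$ with vectors that are $(C\eps,C)$-admissible for $\F$ at $x$. There are three cases.
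\begin{itemize}
\item If $d=0$ or $u\ge\gamma\tilde d$, then $\nabla\widetilde V=\nabla V$. By induction, this lies within $\eps d=O(\gamma^2\min\{u,d\})$ of such a vector.
\item If $d>0$ and $u\le\gamma^2\tilde d$, then $\nabla\widetilde V=\nabla W$. By Step 3, this lies within $O(\gamma u)$ of such a vector.
\item Otherwise \eqref{trans} gives $\nabla\widetilde V=(1-\chi)\nabla V+\chi\nabla W+O(u/\Lambda)$. Both $\nabla V$ and $\nabla W$ lie within $O(\gamma u)$ of such vectors, and these vectors form a convex set.
\end{itemize}
In each case the error is $O(\min\{u,d\}/\Lambda)$, and $\min\{u,d\}\le\dist(\cdot,X)$. No constant depends on $\gamma$. Taking $\gamma$ small, we obtain (a) and (b) for $\widetilde V$ with any prescribed tolerance and a fixed constant $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Assume that $\bar x=0$ and $f_i(0)=0$. The restriction of $f_i$ to $\{x:0<\|x\|\le1,\ |f_i(x)|\le1\}$ is definable. Let $\F$ contain these restrictions and their quotients by $\|x\|$. By Lemma \ref{reg}, there is a closed definable set $X\ni0$ with $\dim X<n$ that contains all non-open pieces, and off which every test function satisfies $\|\nabla h\|\le Ch/\dist(\cdot,X)$.

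Apply Proposition \ref{ind} with a small tolerance $\eps'$, and normalize $V(0)=0$. By (b) and the choice of $X$, the vector $\zeta=\nabla V(x)$ is itself $(C\eps',C)$-admissible at every $x$ near $0$.

Let $x\neq0$ be near $0$, let $|f_i(x)|\le2L\|x\|$, and let $v$ be a Fr\'echet subgradient of $f_i$ at $x$. Testing $v$ on curves in the piece through $x$ with velocities $\pm\zeta$, we find that $\langle v,\zeta\rangle$ is the derivative of $f_i$ along $\zeta$ within that piece. If $f_i(x)=0$, this derivative vanishes. Otherwise it equals $\omega f_i(x)$, where
\[
C\ge\omega=\zeta\big[\,|f_i|\,\big]=\zeta\Big[\frac{|f_i|}{\|\cdot\|}\Big]+\frac{\langle\zeta,x\rangle}{\|x\|^2}\ge-C\eps'\big(1+\log^+(2L)\big)+1-\eps' .
\]
For small $\eps'$ the right side is at least $1-\eps$. Since $\nabla V$ is continuous, the conclusion passes to limiting subgradients at points $x\ne0$ with $|f_i(x)|\le L\|x\|$, and then to their convex combinations. At $x=0$ it is trivial. This proves (ii) on some ball $B(0,3\delta)$.

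Finally, fix a smooth $\psi$ equal to $1$ on $B(0,1)$ and supported in $B(0,2)$. Replace $V$ by
\[
\tfrac12\|x\|^2+\psi(x/\delta)\big(V(x)-\tfrac12\|x\|^2\big).
\]
The new function is defined on $\R^n$ and is unchanged on $B(0,\delta)$. Its gradient is Lipschitz and equals $x+O(\eps'\|x\|)$. This gives (i).
\end{proof}

\section{The algorithms and convergence analysis}\label{s4}

We begin with the proximal method. Let $f:\R^n\to\R\cup\{+\infty\}$ be proper, lsc, $\rho$-weakly convex and subanalytic, and fix $0<\underline\lambda\le\bar\lambda<1/\rho$.

\medskip\hrule\smallskip
\noindent{\bf Algorithm 1}
\begin{description}
\item[\sc Initialization:] Choose $x^0\in\R^n$, parameters $\lambda_k\in[\underline\lambda,\bar\lambda]$, and tolerances $r_k\ge0$ with $\sum_kr_k<\infty$.
\item[\sc Iterative step:] With $y^k=P_{\lambda_k}f(x^k)$, accept any $x^{k+1}$ such that $\|x^{k+1}-y^k\|\le r_k$.
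\end{description}
\hrule\medskip

This is the error criterion (A) of \cite{Roc}. The iterates studied in \cite{SMLS} correspond to $r_k=0$. The following lemma replaces the Fej\'er inequality of that paper.

\begin{lemma}\label{fejer}
Let $\bar x$ be a local minimizer of $f$. There are a ball $B=B(\bar x,\delta)$, on which $f\ge f(\bar x)$, and a Lipschitz function $R$ on $B$, with $R(\bar x)=0$ and $R(x)\ge\|x-\bar x\|$, such that
\begin{equation}\label{F}
R(y)^2+2\lambda\big(f(y)-f(\bar x)\big)+\|x-y\|^2\le R(x)^2
\end{equation}
whenever $\lambda\in[\underline\lambda,\bar\lambda]$ and both $x$ and $y=P_\lambda f(x)$ lie in $B$.
\end{lemma}

\begin{proof}
Assume that $\bar x=0$ and $f(0)=0$. Take $V$ and $K$ from Theorem \ref{main} with $L=1$ and $\eps=\frac12$, and put $e=e_{\underline\lambda}f$. By Proposition \ref{moreau}, $P_\lambda f(0)=0$. Hence $e(0)=0$, $\nabla e(x)=O(\|x\|)$, and $e\ge0$ near $0$. Define
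\[
R^2=4V+2\bar\lambda(2K+1)\,e .
\]
On a small ball we have $R\ge\|x\|$ and $\nabla(R^2)=O(\|x\|)$. So $R$ is Lipschitz there.

Let $v=(x-y)/\lambda\in\partial f(y)$. By \eqref{wc}, $0\le f(y)\le\|v\|\|y\|+\frac\rho2\|y\|^2\le\|y\|$ if $\delta$ is small. Theorem \ref{main} then gives
\[
V(x)\ge V(y)+\lambda\langle\nabla V(y),v\rangle-\tfrac K2\|x-y\|^2\ge V(y)+\tfrac\lambda2f(y)-\tfrac K2\|x-y\|^2 .
\]
Moreover,
\[
e(x)\ge e_\lambda f(x)=f(y)+\tfrac1{2\lambda}\|x-y\|^2\ge e(y)+\tfrac1{2\bar\lambda}\|x-y\|^2 .
\]
Combining the two inequalities yields \eqref{F}.
\end{proof}

\begin{theorem}\label{prox}
Let $f$ be proper, lsc, $\rho$-weakly convex and subanalytic, and let $\bar x$ be any local minimizer of $f$. There are $\beta,C>0$ such that the following holds for Algorithm 1. If $\Delta=\|x^0-\bar x\|+\sum_kr_k\le\beta$, then
\begin{equation}\label{stab}
\sup_k\|x^k-\bar x\|\le C\Delta,\qquad\sum_k\Big(f(y^k)-f(\bar x)+\|x^k-y^k\|^2\Big)\le C\Delta^2,
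\end{equation}
and $\{x^k\}$ converges to a local minimizer $x^*$ with $f(x^*)=f(\bar x)$. Moreover, every sequence generated by Algorithm 1 that has a local minimizer as a cluster point converges to it.
\end{theorem}

\begin{proof}
Assume that $\bar x=0$ and $f(0)=0$. Let $\ell\ge1$ be a Lipschitz constant for $R$ and for all the maps $P_\lambda f$ with $\lambda\le\bar\lambda$. Put $\beta=\delta/(2\ell^2+2)$. We show by induction that $x^k\in B$ and
\[
R(x^k)\le\ell\Big(\|x^0\|+\sum_{i<k}r_i\Big)\le\ell\Delta .
\]
This is clear for $k=0$. If it holds for $k$, then $\|y^k\|\le\ell^2\Delta$ and $\|x^{k+1}\|\le(\ell^2+1)\Delta\le\delta/2$. By \eqref{F},
\[
R(x^{k+1})\le R(y^k)+\ell r_k\le R(x^k)+\ell r_k .
\]
This completes the induction and proves the first bound. It also shows that $R(x^{k+1})^2\le R(y^k)^2+2\ell^2\Delta r_k$. Summing \eqref{F}, we get
\[
\sum_k\big(2\lambda_kf(y^k)+\|x^k-y^k\|^2\big)\le3\ell^2\Delta^2 .
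\]
All terms are nonnegative, so the second bound follows.

Next, suppose that some sequence generated by Algorithm 1 clusters at a local minimizer $x^*$. Along a subsequence, $\|x^k-x^*\|+\sum_{i\ge k}r_i\to0$. Apply the first bound in \eqref{stab}, at $x^*$, to the corresponding tails. We conclude that $x^k\to x^*$.

Finally, let $\Delta\le\beta$. The sequence has a cluster point $x^*\in B[0,\delta/2]$. By \eqref{stab} and lower semicontinuity, $f(x^*)\le0$. Hence $f(x^*)=0$ and $x^*$ is a local minimizer, so the preceding paragraph applies.
\end{proof}

\begin{remark}
If $r_k=0$ for all $k$, the values decrease, and \eqref{stab} gives $f(x^k)-f(\bar x)\le C\|x^0-\bar x\|^2/k$. Since $\sum_{i\ge k}\|x^{i+1}-x^i\|^2\le2\bar\lambda(f(x^k)-f(\bar x))$, a step of length at most $\epsilon$ occurs within $\mathcal O(1+\|x^0-\bar x\|/\epsilon)$ iterations.
\end{remark}

The first example shows that Theorem \ref{prox} goes beyond convex envelopes. The second shows that Theorem \ref{main} does not follow from the \L ojasiewicz inequality.

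\begin{example}\label{ex1}
The semialgebraic function $f(x)=\max\{2-\|x\|^2,\|x\|^2\}$ is $2$-weakly convex. For $n=1$ it is the example of \cite{SMLS}. For $n\ge2$, the minimizers of $f$ and of $e_\lambda f$ form the unit sphere. So $e_\lambda f$ is not convex on any ball centered at a minimizer. Theorem \ref{prox} applies at each of these points.
\end{example}

\begin{example}
In polar coordinates on $\R^2$, let $f=r^2(2+\sin\phi)$, where $\phi=\vartheta+5\log r$, and let $f(0)=0$. The gradient is Lipschitz. Its radial and angular components are $r(4+2\sin\phi+5\cos\phi)$ and $r\cos\phi$. They never vanish together for $r>0$, so $\|\nabla f\|^2\ge cf$ for some $c>0$. But where $\cos\phi=-1$, any $V$ satisfying Theorem \ref{main}(i) at $\bar x=0$ with $\eps\le\frac12$ has $\langle\nabla V,\nabla f\rangle\le(\sqrt2\,\eps-1)r^2<0$.
\end{example}

We end this section with an explicit method and its complexity. Weak convexity is no longer assumed. Let $f:\R^n\to\R$ be locally Lipschitz and subanalytic, and let $Q\subset\R^n$ be nonempty, closed and subanalytic.

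\medskip\hrule\smallskip
\noindent{\bf Algorithm 2}
\begin{description}
\item[\sc Initialization:] Choose $x^0\in Q$ and deterministic steps $\alpha_k>0$.
\item[\sc Iterative step:] Draw a random vector $g^k$, and let $x^{k+1}$ be a point of $Q$ nearest to $x^k-\alpha_kg^k$.
\end{description}
\hrule\medskip

We assume that $\{x^k\}$ is adapted to a filtration $\{\G_k\}$ and that, for a locally bounded function $\sigma$,
\begin{equation}\label{noise}
\E[g^k\mid\G_k]\in\operatorname{conv}\partial f(x^k),\qquad\E[\|g^k\|^2\mid\G_k]\le\sigma(x^k).
\end{equation}
The deterministic subgradient method is a special case.

\begin{theorem}\label{sgd}
Let $f$ be locally Lipschitz and subanalytic, let $Q$ be closed and subanalytic, and assume \eqref{noise}.
\begin{description}
\item[\rm(i)] For each local minimizer $\bar x$ of $f$ on $Q$ there are $\delta_0,C>0$ with the following property. Let $0<\delta\le\delta_0$, let $\tau$ be the first $k$ with $\|x^k-\bar x\|>\delta$, and put $S_N=\|x^0-\bar x\|^2+C\sum_{k<N}\alpha_k^2$. Then, for every $N$,
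\[
\mathbb P(\tau\le N)\le\frac{3S_N}{\delta^2},\qquad\E\sum_{k<\min\{N,\tau\}}\alpha_k\big(f(x^k)-f(\bar x)\big)\le\frac32S_N .
\]
\item[\rm(ii)] Let $\sum\alpha_k^2<\infty$, and let $x^0\in Q$ be arbitrary. Almost surely, if $\{x^k\}$ has a cluster point that is a local minimizer of $f$ on $Q$, then $\{x^k\}$ converges to it.
\item[\rm(iii)] Let $\sum\alpha_k^2<\infty$ and $\sum\alpha_k=\infty$. In the setting of {\rm(i)}, with probability at least $1-3S_\infty/\delta^2$, the sequence stays in $B[\bar x,\delta]$ and converges to a local minimizer of $f$ on $Q$ with value $f(\bar x)$.
\end{description}
\end{theorem}

\begin{proof}
(i) Assume that $\bar x=0$ and $f(0)=0$. Apply Theorem \ref{main} to $f$ and the indicator function of $Q$, with $\eps=\frac12$ and $L$ a local Lipschitz constant of $f$. Choose $\delta_0$ so that on $B(0,2\delta_0)$ the function $f$ is $L$-Lipschitz, conclusion (ii) of that theorem holds, and $f\ge0$ at the points of $Q$.

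Let $k<\tau$, and write $x,x^+,\alpha,g$ for $x^k,x^{k+1},\alpha_k,g^k$. The vector $\nu=x-\alpha g-x^+$ is a Fr\'echet subgradient of the indicator at $x^+$. Since $x\in Q$, we have $\|\nu\|\le\alpha\|g\|$ and $\|x^+-x\|\le2\alpha\|g\|$. If $\|x^+\|<2\delta_0$, then $\langle\nabla V(x^+),\nu\rangle=0$. Otherwise $\|x^+\|\le2\|x^+-x\|$. In both cases $|\langle\nabla V(x^+),\nu\rangle|\le6\alpha^2\|g\|^2$. Therefore
\begin{align*}
V(x^+)&\le V(x)-\langle\nabla V(x^+),\alpha g+\nu\rangle+\tfrac K2\|x^+-x\|^2\\
&\le V(x)-\alpha\langle\nabla V(x),g\rangle+(4K+6)\alpha^2\|g\|^2 .
\end{align*}
By \eqref{noise} and Theorem \ref{main}(ii), there is a constant $C$ such that, on $\{k<\tau\}$,
\[
\E[V(x^{k+1})\mid\G_k]\le V(x^k)-\tfrac12\alpha_kf(x^k)+\tfrac34C\alpha_k^2 .
\]
Summing, and using $V(x^0)\le\frac34\|x^0\|^2$, we obtain
\[
\E\,V(x^{\min\{N,\tau\}})+\frac12\,\E\sum_{k<\min\{N,\tau\}}\alpha_kf(x^k)\le\frac34S_N .
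\]
Both terms are nonnegative, and $V(x^\tau)\ge\delta^2/4$ when $\tau<\infty$. This proves (i).

(ii) Fix $\eta>0$. For each local minimizer $z$ let $\delta_z=\min\{\eta,\delta_0(z)\}$, and let $E_z$ be the event that $x^k\in B[z,\delta_z]$ for all large $k$. The proof of (i) applies conditionally from time $k$ on. Since $\sum_{i\ge k}\alpha_i^2\to0$, for all large $k$ it gives
\[
\mathbb P(E_z\mid\G_k)\ge\tfrac12\qquad\text{on }\{\|x^k-z\|<\delta_z/3\}.
\]
By L\'evy's zero--one law, $\mathbb P(E_z\mid\G_k)$ converges almost surely to the indicator of $E_z$. So, almost surely, infinitely many visits to $B(z,\delta_z/3)$ imply $E_z$.

Countably many of the open balls $B(z,\delta_z/3)$ cover the set of local minimizers. Hence, almost surely, a sequence that clusters at a local minimizer has a tail of diameter at most $2\eta$. Taking $\eta=1,\frac12,\frac13,\dots$ proves (ii).

(iii) By (i), $\mathbb P(\tau=\infty)\ge1-3S_\infty/\delta^2$. On this event, $\sum\alpha_k(f(x^k)-f(\bar x))<\infty$ almost surely. Since $\sum\alpha_k=\infty$, some cluster point in $Q\cap B[\bar x,\delta]$ has value $f(\bar x)$. It is a local minimizer of $f$ on $Q$, and (ii) applies.
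\end{proof}

For the complexity, take $\alpha_k=a/\sqrt N$ for $k<N$, and put $S=\|x^0-\bar x\|^2+Ca^2$. By (i), the event $\{\tau>N\}$ has probability at least $1-3S/\delta^2$, and
\[
\E\Big[\mathbf 1_{\{\tau>N\}}\,\frac1N\sum_{k<N}\big(f(x^k)-f(\bar x)\big)\Big]\le\frac{3S}{2a\sqrt N}.
\]
Thus $\mathcal O(\epsilon^{-2})$ stochastic subgradients bring this average gap below $\epsilon$, as in the convex case.

\section{Conclusions}\label{s5}

Near a local minimizer of a weakly convex subanalytic function, the Fej\'er inequality does not require a convex Moreau envelope. It holds once the distance is replaced by a comparable Lipschitz function adapted to the problem. This gives local convergence of the proximal algorithm under Rockafellar's summable errors. The same construction gives, for locally Lipschitz subanalytic functions, local convergence of the projected stochastic subgradient method under the Robbins--Monro conditions, and the convex rate in function values.

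The function $V$ enters only the analysis, so neither algorithm needs to know it. Our constants are not explicit, and we make no convergence claim at stationary points that are not local minimizers. It would be useful to bound the constants for semialgebraic functions of given degree and coefficient size, and to decide whether Theorem \ref{main} holds in every polynomially bounded o-minimal structure.

\end{document}
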